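# Sharp a priori multiplicity bounds for the worst-case compliance under a point load in a convex domain

Claude

*Autonomous unpublished manuscript*

**Abstract** Rank-based bounds on the multiplicity of an optimal eigenvalue count design variables at an extreme solution, so they require the solution to be known. We prove bounds that depend on the data alone. The structure lies in a bounded convex domain in $\mathbb R^d$, may be anchored anywhere on the boundary, and carries at one point a unit force of unknown direction. Among all trusses of given volume, every minimizer of the worst-case compliance $\lambda_1$ has $\operatorname{mult}(\lambda_1)\ge\lfloor d/2\rfloor+1$. This bound is sharp, has a sharp analogue for every ellipsoid of loads, and fails in plane polygons arbitrarily close to a rectangle. For $d=3$ every truss satisfies $\lambda_1-\lambda_2\le3(\lambda_1-\lambda^*)$, where $\lambda^*$ is the optimal value, and the constant 3 is best possible. We prove an inequality of the same form for plane solid–void structures of sufficiently small area in a strictly convex domain, loaded through a small rigid disc. Their eigenvalues therefore coalesce along every minimizing sequence, although no grey material is present.

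**Keywords** Maximum eigenvalue · Multiplicity · Worst-case compliance · Topology optimization

## 1 Introduction

The worst-case compliance over an ellipsoid of loads is the largest eigenvalue $\lambda_1$ of a symmetric matrix (Ben-Tal and Nemirovski 1997). At optimal designs this eigenvalue is often multiple, both in analytical examples (Cherkaev and Cherkaeva 1999) and in computations (Holmberg et al. 2015).

Using the rank bound of Pataki (1998), Thore (2016) proved that $\lambda_1$ is multiple at an extreme solution whose number of non-zero variables exceeds the order of the matrix. He suggested that this explains the coalescence seen when the order is the space dimension $d$. However, his inequality (6) also shows that an extreme solution has at most $d(d+1)/2$ non-zero variables, that is, three in the plane and six in space. With upper bounds on the variables, his condition requires more than $d$ grey elements. He asked for results covering non-extremal solutions and for a better treatment of upper bounds.

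We address both questions for structures with one loaded point, replacing the count of variables by convexity of the design domain. Theorem 1 bounds the multiplicity for every optimal truss, and the eigenvalue gaps for every truss. Theorem 2 shows that these bounds cannot be improved, and Theorem 3 that convexity cannot be dropped. Theorem 4 proves coalescence for light black-and-white structures in strictly convex plane domains.

Several tools come from earlier work. Optimality certificates by virtual displacements go back to Michell (1904). Layouts for a known force and line supports were studied by Rozvany and Gollub (1990), and Bołbotowski and Bouchitté (2021) found radial optimal membranes for a point load in a convex domain. Babadjian et al. (2023) used compensated compactness to identify the limit of light structures as the volume tends to zero, and Lemma 3 adapts their approach. Such a limit can only give coalescence asymptotically, whereas Theorem 4 holds at fixed positive volume.

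## 2 Notation and basic facts

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded and open, with $0\in\Omega$. Except in Theorem 3, $\Omega$ is convex. It is *strictly convex* if, in addition, $\partial\Omega$ contains no segment.

The letter $n$ always denotes a unit vector, and $\ell(n)$ is the distance from $0$ to $\partial\Omega$ in direction $n$. Let $N$ be the norm with unit ball $C=\overline\Omega\cap(-\overline\Omega)$, so that $1/N(n)=\min\{\ell(n),\ell(-n)\}$. If $\Omega$ is strictly convex, then so is $C$.

A *truss* is any finite set of bars $[p_i,q_i]\subset\overline\Omega$ with volumes $x_i\ge0$, $\sum x_i=1$. Nodes on $\partial\Omega$ are fixed and Young's modulus is one. The stiffness matrix $K$ at the origin is defined by

$$v^{\mathsf T}Kv=\min\Big\{\sum_i x_i\frac{\big((u(p_i)-u(q_i))\cdot(p_i-q_i)\big)^2}{|p_i-q_i|^4}\ \Big|\ u(0)=v,\ u|_{\partial\Omega}=0\Big\}.\tag{1}$$

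A *star* is a truss all of whose bars join $0$ to $\partial\Omega$.

The force at the origin is $B^{\mathsf T}\xi$, where $|\xi|\le1$ and $B\in\mathbb R^{d\times d}$ is invertible. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H=BK^{-1}B^{\mathsf T}$. Then $\lambda_1$ is the worst-case compliance. For singular $K$ we put $\lambda_1=\infty$, and statements about eigenvalue gaps refer to non-singular $K$. The infimum of $\lambda_1$ over all trusses is $\lambda^*$, and a truss attaining it is *optimal*.

With $M=B^{\mathsf T}B$ we have

$$K\succeq M/\lambda_1,\qquad \operatorname{mult}(\lambda_1)=\dim\ker(K-M/\lambda_1),\tag{2}$$

and $1/\lambda_1=\min\{\operatorname{tr}(KY)\mid Y\succeq0,\ \operatorname{tr}(MY)=1\}$.

Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $M$. By Ky Fan's inequality, an orthogonal projector $\Pi$ of rank $r$ satisfies $\operatorname{tr}(M\Pi)\le\mu_1+\dots+\mu_r$, and likewise with $BB^{\mathsf T}$ in place of $M$. Define

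$$\theta_k=1-\frac{2(\mu_1+\dots+\mu_{k-1})}{\operatorname{tr}M},\qquad p_0=\min\{p\mid\mu_1+\dots+\mu_p>\tfrac12\operatorname{tr}M\}.$$

Thus $\theta_k\ge0$ exactly when $k\le p_0$. For $B=I$ we get $p_0=\lfloor d/2\rfloor+1$.

## 3 The truss case

### 3.1 Duality and the main theorem

For a truss with bar directions $n_i$, put

$$\tilde K=\sum_i x_iN(n_i)^2\,n_in_i^{\mathsf T}.$$

This is the stiffness of the star in which each bar is replaced by the shortest parallel bar from $0$ to $\partial\Omega$, with the same volume.

**Lemma 1** *Every truss satisfies $K\preceq\tilde K$. An optimal star exists, and*

$$\lambda^*=\max\{\operatorname{tr}(MY)\mid Y\succeq0,\ N(n)^2\,n^{\mathsf T}Yn\le1\text{ for all }n\}.\tag{3}$$

*Proof* The function $\varphi=\max\{1-N,0\}$ equals one at $0$, vanishes on $\partial\Omega$, and satisfies $|\varphi(p)-\varphi(q)|\le N(p-q)$. Inserting $u=\varphi v$ in (1) gives $K\preceq\tilde K$.

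The matrices $\tilde K$ fill the compact convex hull of $\{N(n)^2nn^{\mathsf T}\}$. Hence the optimum is attained, and the minimax theorem gives

$$1/\lambda^*=\min_{Y\succeq0,\ \operatorname{tr}(MY)=1}\ \max_nN(n)^2\,n^{\mathsf T}Yn .$$

Rescaling $Y$ yields (3). □

Call $n$ *active* if its constraint in (3) holds with equality. If $Y$ solves (3) and the truss is optimal, then

$$1\ge\operatorname{tr}(\tilde KY)\ge\operatorname{tr}(KY)\ge\operatorname{tr}(MY)/\lambda^*=1.$$

Consequently all bars of positive volume have active directions, and

$$\tilde KY=KY=MY/\lambda^*.\tag{4}$$

Convexity restricts the active directions as follows.

**Lemma 2** *Let $Y$ solve (3), let $y$ be its largest eigenvalue, and let $P$ be the orthogonal projector onto its range. Every active $n$ satisfies*

$$n^{\mathsf T}Yn\ge y/2,\qquad|Pn|^2\ge1/2 .$$

*If $\Omega$ is strictly convex, the second inequality is strict.*

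*Proof* Choose a unit eigenvector $e$ for $y$ and a unit vector $b\perp e$ such that $n=\sqrt{t_0}\,e+\sqrt{1-t_0}\,b$. Put $g(t)=ty+(1-t)\,b^{\mathsf T}Yb$. By feasibility of $Y$, the set $C$ contains the four points

$$\pm\sqrt{t\,g(t)}\;e\ \pm\ \sqrt{(1-t)g(t)}\;b\qquad(0\le t\le1),\tag{5}$$

and hence the rectangle they span. As $n$ is active, the corner $z=\sqrt{g(t_0)}\,n$ has $N(z)=1$.

Suppose that $g(t_0)=n^{\mathsf T}Yn<y/2$. Then $t_0<1$, and at $t_0$ we have $(tg)'>0$ and $((1-t)g)'=y-2g>0$. So $z$ lies strictly inside the rectangle for a slightly larger $t$, contradicting $N(z)=1$. This proves the first inequality. The second follows from $Y\preceq yP$.

If $|Pn|^2=1/2$, then $Pn$ is an eigenvector for $y$. Taking $e=\sqrt2Pn$ gives $t_0=1/2$ and $Yb=0$. The points (5) now trace two circles of radius $R=\sqrt y/2$ centred at $\pm Re$, and $z=R(e+b)$. A line supporting the plane section of $C$ at $z$ must be tangent to the circle through $z$. It therefore contains $R(-e+b)\in C$, so $\partial C$ contains a segment. □

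**Theorem 1** *Let $\Omega$ be convex.*

(a) *Every optimal truss has $\operatorname{mult}(\lambda_1)\ge p_0$.*

(b) *Every truss satisfies $\theta_k(\lambda_1-\lambda_k)\le\lambda_1-\lambda^*$ for $2\le k\le p_0$.*

(c) *If $\Omega$ is strictly convex, there is $h>0$ with the following property. Let a fixed finite set of bars include the bars from $0$ to an $h$-dense subset of $\partial\Omega$. Then every minimizer of $\lambda_1$ over the volumes of these bars has $\operatorname{mult}(\lambda_1)\ge p_0$.*

*Proof* Let $Y$, $y$ and $P$ be as in Lemma 2.

(a) Let $\tilde P$ be the orthogonal projector onto $\ker(\tilde K-M/\lambda^*)$. By (4), $\tilde P\succeq P$, so Lemma 2 gives $|\tilde Pn_i|^2\ge1/2$ whenever $x_i>0$. If $\tilde P\ne I$, it follows that

$$\operatorname{tr}(M\tilde P)=\lambda^*\operatorname{tr}(\tilde K\tilde P)\ge\lambda^*\operatorname{tr}(\tilde K(I-\tilde P))>\operatorname{tr}(M(I-\tilde P)).\tag{6}$$

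By Ky Fan's inequality $\operatorname{rank}\tilde P\ge p_0$, which is also true if $\tilde P=I$. Since $M/\lambda^*\preceq K\preceq\tilde K$, the range of $\tilde P$ lies in $\ker(K-M/\lambda^*)$. Now apply (2).

(b) For an optimal star, Lemma 2 gives

$$1=\operatorname{tr}(\tilde KY)\ge\tfrac y2\operatorname{tr}\tilde K\ge \frac{y\operatorname{tr}M}{2\lambda^*}.$$

Now take any truss, and let $\Pi$ project onto the span of orthonormal eigenvectors of $H$ for $\lambda_1,\dots,\lambda_{k-1}$. The matrix $\hat Y=BYB^{\mathsf T}$ has trace $\lambda^*$, and

$$\operatorname{tr}(\Pi\hat Y)\le y(\mu_1+\dots+\mu_{k-1})\le(1-\theta_k)\lambda^*.$$

Since $H^{-1}\succeq\Pi/\lambda_1+(I-\Pi)/\lambda_k$, we obtain

$$1\ge\operatorname{tr}(KY)=\operatorname{tr}(H^{-1}\hat Y)\ge\lambda^*\Big(\frac{1-\theta_k}{\lambda_1}+\frac{\theta_k}{\lambda_k}\Big).$$

The harmonic mean is at most the arithmetic mean, so $\lambda^*\le(1-\theta_k)\lambda_1+\theta_k\lambda_k$.

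(c) Repeat (6) with $P$ in place of $\tilde P$. The first inequality is now strict and the second is weak. Hence

$$\text{every solution of (3) has rank at least }p_0.\tag{7}$$

Consider sets of bars with $h\to0$ and optimal values $\lambda^h\ge\lambda^*$. By (1), $x\mapsto\operatorname{tr}(K(x)Y)$ is concave and upper semi-continuous for $Y\succeq0$. The minimax theorem gives $Y_h\succeq0$ with $\operatorname{tr}(MY_h)=\lambda^*$ and $\operatorname{tr}(K(x)Y_h)\le\lambda^*/\lambda^h$ for all $x$. At a minimizer, $(K-M/\lambda^h)Y_h=0$, so $\operatorname{mult}(\lambda_1)\ge\operatorname{rank}Y_h$.

Placing all the volume in one radial bar shows that $n^{\mathsf T}Y_hn\le\ell(n)^2$ for its direction $n$. Every limit point of the bounded family $Y_h$ therefore solves (3). By (7), $\operatorname{rank}Y_h\ge p_0$ for small $h$. □

### 3.2 Sharpness

**Theorem 2** *Let $B$ be any invertible matrix.*

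(a) *For each $p$ with $p_0\le p\le d$ there is a convex $\Omega$ in which every optimal truss has $\operatorname{mult}(\lambda_1)=p$.*

(b) *For each $k$ with $2\le k\le p_0$ there is a convex $\Omega$ in which Theorem 1(b) fails if $\theta_k$ is increased.*

*Proof* Choose coordinates in which $M=\operatorname{Diag}\{\mu_i\}$.

(a) Let $P$ project onto the first $p$ coordinates. Choose $t>1$ so that $K_0=MP+tM(I-P)$ satisfies $c^2:=\operatorname{tr}(K_0P)/\operatorname{tr}K_0>1/2$, where $c>0$.

We decompose $K_0$ as in Sturm and Zhang (2003). The traceless matrix $K_0^{1/2}(P-c^2I)K_0^{1/2}$ has zero diagonal in some orthonormal basis. Applying $K_0^{1/2}$ to that basis gives a basis $r_1,\dots,r_d$ with $\sum r_ir_i^{\mathsf T}=K_0$ and $|Pr_i|=c|r_i|$. Put

$$n_i=r_i/|r_i|,\qquad a_i=Pn_i/c,\qquad w_i=2cn_i-a_i .$$

Then $|w_i|=1$ and $Pw_i=(2c^2-1)a_i$. Define

$$\Omega=\{z\mid |z|<2,\ |w_i\cdot z|<c^2,\ i=1,\dots,d\}.$$

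If $Pn\neq0$, the point $z=|Pn|\,n$ equals $(a+w)/2$ with $a=Pn/|Pn|$ and $|w|=1$. Hence $w_i\cdot z\le c^2$, with equality exactly when $z=cn_i$. So $Y=P$ is feasible in (3), its active directions are the $\pm n_i$, and $N(n_i)=1/c$.

The star with these directions and volumes $|r_i|^2/\operatorname{tr}K_0$ has stiffness $K_0/\operatorname{tr}(MP)$. Its largest eigenvalue $\lambda_1=\operatorname{tr}(MP)$ has multiplicity $p$. Thus this star and $Y=P$ are both optimal.

Any optimal truss uses only the directions $n_i$, so $\tilde K=\sum k_in_in_i^{\mathsf T}$. The $n_i$ form a basis and $Pn_i\ne0$, so (4) determines the $k_i$. Hence $\tilde K=K_0/\operatorname{tr}(MP)$.

It remains to show that $K=\tilde K$. By (4), the field $\varphi v$ of Lemma 1 attains the minimum in (1), with value $v^{\mathsf T}\tilde Kv$, for every $v$ in the range of $P$. Taking $v=Pn_i$ shows that $|\varphi(p)-\varphi(q)|=N(p-q)$ on each bar of positive volume. So $\varphi v$ has energy $v^{\mathsf T}\tilde Kv$ for all $v$. At a free node other than $0$, stationarity of $\varphi v$ reads $\sum_i\gamma_i(n_i\cdot v)n_i=0$, with $\gamma_i$ independent of $v$. Taking $v=Pn_i$ gives $\gamma_i=0$. Thus $\varphi v$ is a minimizer for all $v$, and $K=\tilde K$.

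(b) Now let $P$ project onto the first $k-1$ coordinates. Put $a=\operatorname{tr}(MP)$, $b=\operatorname{tr}M-a\ge a$ and $\eta=(b-a)/(2b)$. Take

$$\Omega=\{z\mid|Pz|<2,\ |z-Pz|<1\},\qquad Y=4(1-\eta)\big(P+\eta(I-P)\big).$$

With $t=|Pn|^2$ and $g=\eta+(1-\eta)t$, we have

$$N(n)^2\,n^{\mathsf T}Yn=\max\{(1-\eta)tg,\ 4g(1-g)\}\le1.$$

Therefore $\lambda^*\ge\operatorname{tr}(MY)=(a+b)^2/b$.

For $0<t\le t_0=a/(a+b)$, consider the star with directions $\sqrt t\,e_i\pm\sqrt{1-t}\,e_j$, $i<k\le j$, and volumes $\mu_i\mu_j/(2ab)$. It has

$$\lambda_1=\frac a{t(1-t)},\qquad\lambda_k=\frac b{(1-t)^2}.$$

At $t_0$ both equal $(a+b)^2/b$, which is therefore $\lambda^*$. As $t\uparrow t_0$, the ratio $(\lambda_1-\lambda^*)/(\lambda_1-\lambda_k)$ tends to $1-2t_0=\theta_k$. □

Two arbitrarily shallow re-entrant corners suffice to destroy Theorem 1(a).

**Theorem 3** *Let $d=2$, $B=I$ and $0<\varepsilon\le1$. For $s<1$ sufficiently close to $1$, the polygon*

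$$\Omega=\{z\mid|z_1|<5,\ |z_2|<1+\varepsilon|z_1-s|\}$$

*has an optimal truss with $\operatorname{mult}(\lambda_1)=1$.*

*Proof* Join $0$ to $q_\pm=(s,\pm1)$ by bars of volume $1/2$ and length $L=\sqrt{1+s^2}$. Then $H=\operatorname{Diag}\{L^4/s^2,L^4\}$, so $\lambda_1$ is simple.

Put $v=(L^2/s)e_1$. We construct a Lipschitz field $u$ on $\mathbb R^2$ that vanishes outside $\Omega$, equals $v$ at $0$, and has principal strains in $[-1,1]$ almost everywhere. Such a field satisfies $|(u(p)-u(q))\cdot(p-q)|\le|p-q|^2$. By (1), every truss then has $v^{\mathsf T}Kv\le1$, so $\lambda_1\ge|v|^2=L^4/s^2$, as required.

Let $X$ be the hexagon with vertices $(\pm2,\pm1)$ and $(\pm4,0)$, divided into six triangles meeting at $0$. Put $n=q_+/L$. Since $n\cdot v=L$, there is a unique matrix $G$ with symmetric part $I-2nn^{\mathsf T}$ and $Gq_+=-v$. Set $u(z)=v+Gz$ on the top triangle, and extend it to the bottom triangle by mirror symmetry. On these two triangles the principal strains are $\pm1$, and $u(q_\pm)=0$. On the other four, interpolate affinely with $u(\pm4,0)=0$.

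The vertex values depend continuously on $s$. At $s=1$,

$$u=\big(2-\max\{2|z_2|,\ |z_2|+|z_1|/2\}\big)e_1 .$$

This field vanishes on $\partial X$, and on the four side triangles its principal strains have modulus at most $(1+\sqrt5)/4<1$. For $s$ near $1$ the strain bound therefore holds on $X$. Moreover, the Lipschitz constant of $u|_{\partial X}$ tends to zero as $s\to1$.

For $z\in\partial X$ we have $\operatorname{dist}(z,\partial\Omega)\ge c\min|z-q_\pm|$, with $c>0$ depending only on $\varepsilon$. So for $s$ near $1$, the map equal to $u$ on $\partial X$ and to zero outside $\Omega$ is 1-Lipschitz. Kirszbraun's theorem extends it to a 1-Lipschitz map on $\mathbb R^2$, which we use outside $X$. □

## 4 The black-and-white case

Let $d=2$ and $B=I$, and let $\Omega$ be strictly convex. The material is isotropic, with complementary energy

$$W(\sigma)=|\sigma|^2-2\nu\det\sigma,\qquad-1<\nu<1.$$

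The force acts at the centre of a rigid disc $D=\{|z|\le\rho\}\subset\Omega$, which is free to rotate. A symmetric field $\sigma\in L^2$ *carries* the force $f$ if

$$\int\sigma:\nabla u=f\cdot u(0)$$

for all $u\in C_c^\infty(\Omega;\mathbb R^2)$ with zero strain on $D$.

A *design* is an open set $S\subset\Omega\setminus D$ such that every $f$ is carried by a field vanishing outside $S$. Among these fields, let $\sigma^f$ minimize $\int W$. It is linear in $f$, and its energy $f^{\mathsf T}H(S)f$ defines a positive definite matrix with eigenvalues $\lambda_1(S)\ge\lambda_2(S)$. The local Airy potentials of $\sigma^f$ are biharmonic, so $\sigma^f$ is smooth in $S$. Put

$$\lambda^*_{\rho,V}=\inf\{\lambda_1(S)\mid|S|\le V\}.$$

We keep the symbol $\lambda^*$ for the optimal truss value.

For $0<w\le\rho$, let $R(n,w)$ be the set of $z\in\Omega\setminus D$ with $z\cdot n>0$ and $|z\cdot n^\perp|<w/2$. By convexity its area is at most $w\ell(n)(1+O(w))$, uniformly in $n$ and $\rho$. Integration along the strip shows that the field equal to $-nn^{\mathsf T}/w$ on $R(n,w)$ carries $n$. Its energy is at most $\ell(n)(1+O(w))/w$.

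Replace the bars of an optimal star by such strips, with widths $(1-o(1))Vx_i/\ell(n_i)$. The strips are disjoint when $V/\rho$ is small. Hence

$$\limsup V\lambda^*_{\rho,V}\le\lambda^*\qquad\text{as }\rho\to0,\ V/\rho\to0.\tag{8}$$

We shall improve a design with a simple eigenvalue by cutting thin slits and using the material saved for one new strip. Slits are cheap where the stresses for all loads are nearly uniaxial with a common axis. The deviation from this state is measured by

$$\beta(S)=\int_S\ \min_{|m|=1}\big(|\sigma^{e_1}m|^2+|\sigma^{e_2}m|^2\big).$$

**Lemma 3** *Let $\rho_j\to0$ and $V_j\to0$, and let the designs $S_j$ satisfy $|S_j|\le V_j$ and $\limsup V_j\lambda_1(S_j)\le\lambda^*$. Then*

$$V_jH(S_j)\to\lambda^*I,\qquad|S_j|/V_j\to1,\qquad V_j\beta(S_j)\to0 .$$

*Proof* We use the following case of the compensated compactness theorem (Tartar 1979). Let $T_j$ be pairs of divergence-free symmetric fields tending weakly to zero in $L^2(U)$, with $U\subset\mathbb R^2$ open. Let $q$ be a quadratic form that is non-negative on all pairs

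$$(s_1nn^{\mathsf T},\ s_2nn^{\mathsf T}).\tag{9}$$

Then $\liminf\int\psi\,q(T_j)\ge0$ for every non-negative $\psi\in C_c(U)$.

Let $Y=f_1f_1^{\mathsf T}+f_2f_2^{\mathsf T}$ solve (3). By (7), $Y\succ0$. Let $T_j=(\tau^1,\tau^2)$, where $\tau^a=\sqrt{V_j}\,\sigma^{f_a}$ is computed for $S_j$. The $T_j$ are bounded in $L^2$ and divergence-free in $\Omega\setminus D$. They tend weakly to zero because $|S_j|\to0$.

For $\zeta$ in the unit ball $C^\circ$ of the norm dual to $N$, define

$$Q_\zeta(T)=\sum_aW(\tau^a)-\Big(\sum_af_a\cdot\tau^a\zeta\Big)^2,\qquad\delta_\zeta(n)=1-(\zeta\cdot n)^2\,n^{\mathsf T}Yn .$$

On pairs (9) we have $Q_\zeta\ge(s_1^2+s_2^2)\,\delta_\zeta(n)\ge0$. If $\delta_\zeta(n)=0$, then $|\zeta\cdot n|=N(n)$. By strict convexity,

$$\text{for each }\zeta\in C^\circ,\ \delta_\zeta\text{ vanishes on at most one pair }\pm n.\tag{10}$$

Fix $\varepsilon>0$. By (10) and compactness there is $\eta>0$, independent of $\zeta$, such that $\delta_\zeta(n),\delta_\zeta(n')\le\eta$ implies $(n\cdot n'^\perp)^2\le\varepsilon$. Take $m_\zeta=n'^\perp$ if such an $n'$ exists, and any unit vector otherwise. With $c_\varepsilon=\max\{1/\eta,\,1/(1-|\nu|)\}$, the form

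$$q_\zeta(T)=c_\varepsilon Q_\zeta(T)+\varepsilon|T|^2-\sum_a|\tau^am_\zeta|^2$$

is non-negative on pairs (9).

Fix $t\in(0,1)$. Truncating and mollifying $1-N$ gives $\varphi\in C_c^\infty(\Omega)$ with $\varphi=t$ near $0$ and $\nabla\varphi\in C^\circ$. For large $j$, testing with $u=\varphi f_a$ gives $\int\sum_af_a\cdot\tau^a\nabla\varphi=t\lambda^*\sqrt{V_j}$. By the Cauchy–Schwarz inequality on $S_j$,

$$\int Q_{\nabla\varphi}(T_j)\le V_j\operatorname{tr}(H(S_j)Y)-(t\lambda^*)^2V_j/|S_j|.\tag{11}$$

Choose a finite continuous partition of unity $\psi_0,\psi_1,\dots$ with the following properties. Where $\psi_0>0$, we have $\nabla\varphi=0$. For $k\ge1$, $\psi_k$ has compact support in $\Omega\setminus\{0\}$, and on this support $c_\varepsilon|Q_{\nabla\varphi}(T)-Q_{\zeta_k}(T)|\le\varepsilon|T|^2$ for a constant $\zeta_k\in C^\circ$.

Use $c_\varepsilon Q_0(T)\ge|T|^2$ with the weight $\psi_0$, and apply Tartar's theorem to $q_{\zeta_k}$ with the weight $\psi_k$. Writing $b_j=\int\min_{|m|=1}\sum_a|\tau^am|^2$, we get

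$$b_j\le c_\varepsilon\int Q_{\nabla\varphi}(T_j)+2\varepsilon\|T_j\|_{L^2}^2+o(1).$$

Combined with (11), this gives

$$\begin{aligned}&b_j+c_\varepsilon(t\lambda^*)^2\Big(\frac{V_j}{|S_j|}-1\Big)+c_\varepsilon\operatorname{tr}\big((\lambda^*I-V_jH(S_j))Y\big)\\&\qquad\le c_\varepsilon(1-t^2)(\lambda^*)^2+2\varepsilon\|T_j\|^2_{L^2}+o(1).\end{aligned}$$

Each term on the left has non-negative lower limit, and $c_\varepsilon\ge1$ does not depend on $t$. Let $j\to\infty$, then $t\to1$, then $\varepsilon\to0$. We find that $b_j$, $V_j/|S_j|-1$ and the trace all tend to zero. Since $Y\succ0$ and $V_jH(S_j)\preceq(\lambda^*+o(1))I$, the three assertions follow. □

**Lemma 4** *For each $s\in(0,1)$ there are $\alpha_s,c_s>0$, depending only on $s$ and $\nu$, with the following property. For every design $S$ and $0<\alpha\le\alpha_s$ there is a design $S'\subset S$ with $|S'|=(1-\alpha)|S|$ and*

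$$H(S)\preceq H(S')\preceq H(S)+\alpha\big((1+s)H(S)+c_s\beta(S)I\big).$$

*Proof* The left inequality follows from $S'\subset S$. For the right one, write

$$\mathcal A\Phi=\begin{pmatrix}\partial_{22}\Phi&-\partial_{12}\Phi\\-\partial_{12}\Phi&\partial_{11}\Phi\end{pmatrix}.$$

If $\Phi\in C^{1,1}$ has compact support, then $\mathcal A\Phi$ is divergence-free and has mean zero. Adding it to a stress field does not change the force carried.

We first cut a single slit $O=[-L,L]\times[-a,a]$, where $0<a<1$. Let $g\in C^{1,1}$ be even and supported in $[-1,1]$, with $g''=-1$ on $(-a,a)$ and $g''=a/(1-a)$ on the rest of $(-1,1)$. Let $\psi$ be smooth, equal to one on $[-L,L]$ and supported in $[-L-1,L+1]$, with derivatives bounded independently of $L$.

The field $Z=\mathcal A(\psi(z_1)g(z_2))$ equals $-e_1e_1^{\mathsf T}$ on $O$. Its energy differs from $4aL/(1-a)$ by an amount bounded in $L$. Fix $a$ small and then $L$ large, so that $\int W(Z)\le(1+s/4)|O|$.

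Fix an open disc $U$ centred at $0$ containing the support of $Z$, and $\chi\in C_c^\infty(U)$ equal to one near $O$. Let $\sigma$ be smooth and divergence-free on $\overline U$. Write $\sigma-\sigma_{11}(0)e_1e_1^{\mathsf T}=\mathcal A\Phi$, with $\Phi(0)=0$ and $\nabla\Phi(0)=0$. Then

$$\sigma'=\sigma+\sigma_{11}(0)Z-\mathcal A(\chi\Phi)$$

vanishes on $O$. The map $\sigma\mapsto\sigma'$ is linear and bounded from the supremum norm to $L^2(U)$.

If $\sigma$ is constant, the energy increases by $\int W(\sigma'-\sigma)$, since $\sigma'-\sigma$ has mean zero. In this case $|\mathcal A\Phi|\le\sqrt2|\sigma e_2|$. Young's inequality, followed by comparison of a general $\sigma$ with $\sigma(0)$, gives

$$\int_U\big(W(\sigma')-W(\sigma)\big)\le|O|\Big((1+\tfrac s2)W(\sigma(0))+c|\sigma(0)e_2|^2+c\|\sigma\|_\infty\|\sigma-\sigma(0)\|_\infty\Big),\tag{12}$$

where $c=c(s,\nu)$. This estimate is invariant under rigid motions and scaling.

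Choose a finite union $X\subset S$ of closed grid squares with $|S|\le(1+s/4)|X|$, and subdivide it into squares of side $h$. At the centre of each square, place a scaled copy of $(U,O)$ whose slit has area $\alpha|S|h^2/|X|$. The copy fits in the square whenever $\alpha$ is below a bound $\alpha_s$ determined by $U$ and $O$. Rotate it so that $e_2$ becomes a minimizing vector $m$, at that centre, in the definition of $\beta$.

Removing the slits gives $S'$. Apply (12) to $\sigma^f$ in each square and sum. As $h\to0$, the resulting Riemann sums bound the increase in energy by

$$\alpha(1+\tfrac s4)\big((1+\tfrac s2)f^{\mathsf T}H(S)f+c\beta(S)|f|^2+o(1)|f|^2\big).$$

Since $(1+s/4)(1+s/2)<1+s$ and $H(S)\succ0$, a sufficiently small $h$ proves the claim. □

**Theorem 4** *Let $\Omega\subset\mathbb R^2$ be strictly convex. There are $\delta,c>0$, depending only on $\Omega$ and $\nu$, such that for $0<\rho\le\delta$ and $0<V\le\delta\rho$, every design with $|S|\le V$ satisfies*

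$$\lambda_1(S)-\lambda_2(S)\le c\,\big(\lambda_1(S)-\lambda^*_{\rho,V}\big).$$

*In particular, for such $\rho$ and $V$, the eigenvalue gap tends to zero along every minimizing sequence, and any minimizer has a double eigenvalue.*

*Proof* For every unit vector $e$ there is an $n$ with $\lambda^*(n\cdot e)^2>\ell(n)^2$. Otherwise $\lambda^*ee^{\mathsf T}$ would solve (3), contrary to (7). By compactness there are $\gamma\in(0,1)$ and $\omega>0$ such that each $e$ has an arc $J$ of directions, of length $\omega$, with

$$\lambda^*(n\cdot e)^2\ge(1+\gamma)\ell_J^2\quad\text{for }n\in J,\qquad\ell_J:=\max_J\ell .\tag{13}$$

Put $\kappa=\gamma\lambda^*/5$ and $\Gamma=2\lambda^*+(\lambda^*/\min\ell)^2$.

Suppose that the theorem fails. Then there are designs $S_j$ with $|S_j|\le V_j$, $\rho_j\to0$, $V_j/\rho_j\to0$ and

$$\Delta_j:=V_j\big(\lambda_1(S_j)-\lambda_2(S_j)\big)>jV_j\big(\lambda_1(S_j)-\lambda^*_{\rho_j,V_j}\big)\ge0.\tag{14}$$

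Since $\Delta_j\le V_j\lambda_1(S_j)$, (8) shows that Lemma 3 applies. In particular $\Delta_j\to0$. We drop the index $j$ and set

$$\alpha=\frac{\Delta}{\Gamma+\kappa+\Gamma^2/\kappa}.$$

Apply Lemma 4 with $s=\gamma/2$, and write $H=H(S)$ and $H'=H(S')$. By Lemma 3,

$$VH\preceq VH'\preceq VH+\alpha\big((1+\gamma/2)\lambda^*+o(1)\big)I.\tag{15}$$

In particular $VH'\to\lambda^*I$.

Let $e$ be a unit eigenvector of $H$ for $\lambda_1$, and let $J$ be its arc. Since $|S|/V\to1$, we can choose $w=(1-o(1))\alpha V/\ell_J$ so that $|R(n,w)|\le\alpha|S|$ for all $n\in J$. Each such strip carries $n$ with energy at most $1/k$, where $k=(1-o(1))\alpha V/\ell_J^2$.

We choose $n$ so that the strip interacts little with $S'$. From now on $\sigma^f$ denotes the stress in $S'$. By the Cauchy–Schwarz inequality, $\int(|\sigma^{e_1}|+|\sigma^{e_2}|)=O(1)$. A point outside $D$ belongs to $R(n,w)$ only for $n$ in an arc of length at most $2w/\rho$. Averaging over $J$ therefore gives an $n\in J$ with

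$$\frac1w\int_{R(n,w)}\big(|\sigma^{e_1}|+|\sigma^{e_2}|\big)=O(1/\rho).\tag{16}$$

The design $S''=S'\cup R(n,w)$ has area at most $V$. Given a unit force $f$, put $F=k\,n^{\mathsf T}H'f=O(\alpha)$. Carry $Fn$ by the strip field and $f-Fn$ by $\sigma^{f-Fn}$. By (16) the cross term in the energy is $O(\alpha/\rho)$, so

$$f^{\mathsf T}H(S'')f\le f^{\mathsf T}H'f-k(n^{\mathsf T}H'f)^2+O(\alpha^2/V)+O(\alpha/\rho),$$

uniformly in $f$. Multiply by $V$ and use (15), $\alpha\to0$ and $V/\rho\to0$. This gives

$$VH(S'')\preceq VH+\alpha G,\qquad G=\big((1+\gamma/2)\lambda^*+o(1)\big)I-(\lambda^*/\ell_J)^2nn^{\mathsf T}.$$

For large $j$ we have $\|G\|\le\Gamma$ and, by (13), $e^{\mathsf T}Ge\le-2\kappa$.

Consider $VH+\alpha G-(V\lambda_1(S)-\kappa\alpha)I$ in the basis $e,e^\perp$. Its diagonal entries are at most $-\kappa\alpha$ and $-\Delta+\alpha(\Gamma+\kappa)=-\alpha\Gamma^2/\kappa$, respectively. Its off-diagonal entry has modulus at most $\alpha\Gamma$. The matrix is therefore negative semi-definite, and

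$$V\lambda^*_{\rho,V}\le V\lambda_1(S'')\le V\lambda_1(S)-\kappa\alpha .$$

As $\alpha$ is a fixed positive multiple of $\Delta$, this contradicts (14) for large $j$. □

*Remark* Strict convexity was used only through (7) and (10). Both also hold for the square $(-1,1)^2$. There $Y=I$ is feasible, the constraints at $e_1$ and $e_2$ force $Y_{11}=Y_{22}=1$ at an optimum, and the constraints near $e_1$ then force $Y_{12}=0$. Moreover $|\zeta|\le1$ on $C^\circ$, which gives (10). So Theorem 4 also covers the centrally loaded square.

## 5 Discussion

For trusses with one loaded point in a convex domain, Theorems 1 and 2 determine the best multiplicity bound that can be stated in terms of the load ellipsoid. A multiple eigenvalue is guaranteed in every convex domain exactly when $\mu_1\le\mu_2+\dots+\mu_d$. The setting is narrower than that of Thore (2016), but no assumption is made on extremality or on the number of bars.

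Theorem 1(b) applies to all trusses, including those subject to upper bounds or discrete bar sizes. It is informative when these restrictions raise $\lambda_1$ only slightly above $\lambda^*$. For $d=3$ and $B=I$, a truss within one per cent of $\lambda^*$ has $\lambda_1-\lambda_2\le0.03\lambda^*$.

Theorem 4 confirms Thore's impression that a condition on grey elements is too restrictive, since coalescence is forced among designs with no grey material at all. Its constants come from a compactness argument and are not explicit. It does not assert that a minimizing set exists.

## 6 Future work

The following questions are not settled here.

(i) Does convexity force a multiple eigenvalue for several masses, or for self-weight, under an acceleration of unknown direction? This is the loading considered by Holmberg et al. (2015), and Lemma 1 does not cover it.

(ii) Does Theorem 4 have a three-dimensional analogue? Light solid structures may then contain plates as well as bars, so (3) is no longer the relevant limit problem.
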